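# When Does Marginal Consistency Exist? Balanced Networks over Semifields

Claude

*Autonomous unpublished manuscript*

**Abstract**—The marginal consistency algorithm searches for a reparameterization of a network in which the overlapping marginals of all factors agree. We ask what the semiring must satisfy for this state to exist and to be unique, regardless of any algorithm or topology. We answer both questions for semifields, which are exactly the semirings with identity in which all reparameterizations are composed of local ones. The state exists for all networks if and only if every equation $\sum_{k\ge1}a_ks^k=1$ in one unknown is solvable. For the positive elements of an ordered field, this means that the field is real closed. The state is unique for all networks if and only if addition is cancellative. Even without cancellation, one of the states is canonical: it is preserved by homomorphisms and, up to a factor arbitrarily close to one, it minimizes the upper bound on the partition function. For each hypergraph and choice of domains, one finite formula gives this state in all the semifields concerned, including the sum-product, max-sum and expectation semirings.

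**Index Terms**—Marginal consistency, commutative semiring, semifield, reparameterization, max-sum diffusion, matrix scaling, real closed field

## 1 Introduction

A *network* over a commutative semiring $(S,+,\times)$ is a collection of $S$-valued factors $f_A$, one for each hyperedge of a hypergraph $E$. It represents the function $\prod_{A\in E}f_A(x_A)$, and it is *marginal consistent* if

$$\sum_{x_{A\setminus B}}f_A(x_A)=\sum_{x_{B\setminus A}}f_B(x_B)\tag{1}$$

for all $A,B\in E$ and all $x_{A\cap B}$. Werner [21] proposed to approach this state by repeatedly enforcing (1) on one pair of factors while preserving their product. This covers max-sum diffusion and arc consistency. He asked in which semirings the update is possible and in which the iteration converges.

There is a third question: *does the state being sought exist?* Solvability of the update does not guarantee it. In the max-sum semiring of dyadic rationals every update is possible, but three factors with single values $1,0,0$ would all have to become $1/3$. Over the positive reals constructible by ruler and compass every update is again possible, but the values $2,1,1$ would have to become $\sqrt[3]2$. We shall see that supplying all radicals repairs the first example and does not repair the second.

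Apart from distributive lattices, where the algorithm is finite, the known existence proofs use the completeness of the real line. In the sum-product semiring the state exists and is unique by convexity [21], [22], as in Birch's theorem [4] and in matrix scaling [10]. In the max-sum semiring, Voráček and Werner [19] proved that diffusion converges to such a state, which need not be unique. First-order transfer extends existence to real closed fields and to divisible totally ordered groups.

Several neighboring lines of work are relevant. Lexicographically optimal scalings in max-sum algebra are known from the nucleolus [11] and from max-balancing [9], [16]. Scaling equations have been studied algebraically over the reals [13], [15] and tropically over Puiseux series [5]. Atserias and Kolaitis [2] determine over which monoids local consistency on acyclic hypergraphs implies global consistency, a question that does not involve reparameterization. We know of no earlier necessary and sufficient condition for existence, or scaling theorem for general semifields.

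### 1.1 Contribution

We work mainly in *semifields*, where multiplication is a group operation. No total order, metric or completeness is assumed, and addition need be neither idempotent nor cancellative. Our main result (Theorems 5 and 8) is the following:

> *Every network over a semifield has a marginal consistent reparameterization if and only if every equation $\sum_{k\ge1}a_ks^k=1$ has a solution. This reparameterization is always unique if and only if addition is cancellative.*

Thus a family of systems in arbitrarily many unknowns is exactly as hard to satisfy as equations in one unknown. Necessity already follows from acyclic networks with at most two states per variable. We also determine, among all commutative semirings with identity, those in which marginal consistency is a normal form reachable by local operations (Theorem 9).

The proofs use a property between local and global marginal consistency, which we call *balance*. It singles out one fixed point (Theorems 7, 10 and 11):

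> *A network has at most one balanced reparameterization. Under the above solvability condition it has exactly one, given by a finite formula that does not depend on the semifield.*

In the sum-product semiring this is the usual fixed point. In the max-sum semiring it is a fixed point that solves the linear programming relaxation.

## 2 Preliminaries

We follow the notation of [21]. For a real number $\ell$ we write $\ell^+=\max\{\ell,0\}$ and $\ell^-=\max\{-\ell,0\}$. Products and quotients of vectors are componentwise.

### 2.1 Networks

Each variable $i$ of a finite set $V$ has a finite non-empty domain $X_i$, and $X_A=\prod_{i\in A}X_i$. A network on $E\subseteq2^V$ is a map $f\colon X_E\to S$, where $X_E=\{(A,x_A)\mid A\in E,\ x_A\in X_A\}$ is the set of **tuples**. The marginal of $f_A$ on $B\subseteq A$ is denoted by $f_A|_B$.

A **reparameterization** of $f$ is a network on the same hypergraph representing the same function. A **local reparameterization** changes two factors and preserves their product. The **upper bound** is $U(f)=\prod_{A\in E}f_A|_\emptyset$. A **star** is a network with $V=\{1,\dots,d\}$, $d\ge2$, and $E=\{V,\{1\},\dots,\{d\}\}$.

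**Example 1.** For $a,b,c\in S$, let $f^{abc}$ be the network with three variables in $\{0,1\}$ and factors $g(x_1,x_2)$, $g(x_2,x_3)$, $g(x_3,x_1)$, where
$$g(0,1)=a,\qquad g(1,0)=b,\qquad g(0,0)=g(1,1)=c.$$
Around a cycle, the transitions $01$ and $10$ occur equally often. Hence $f^{bac}$ is a reparameterization of $f^{abc}$.

### 2.2 Semifields

**Definition 1.** *A **semifield** is a commutative semiring $(S,+,\times)$ in which $(S,\times)$ is a group.*

We do not include a zero, and we write $S_0$ for $S$ with a zero adjoined. Passing a **message** means multiplying $f_A$ and dividing $f_B$ by the same function of $x_{A\cap B}$. The next theorem explains our choice of semifields. Its 'if' part is known for pairwise networks [20] and was anticipated in general in [21, Section 5.1.2].

**Theorem 1.** *Let $S$ be a commutative semiring with identity. All reparameterizations over $S$ are finite compositions of local ones if and only if $S$ is a semifield. In that case they are compositions of messages.*

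*Proof.* Let $S$ be a semifield and $f'$ a reparameterization of $f$. The quotients $h_A=f'_A/f_A$ have product $1$. Choose $A\in E$ and fix the variables outside $A$. This expresses $h_A$ as a product, over $B\ne A$, of functions of $x_{A\cap B}$. Passing these as messages turns $f_A$ into $f'_A$. Cancel this factor and use induction on $|E|$.

Conversely, let $b\in S$ be non-invertible. In $f^{1b1}$, all three factors are invertible at $(0,0)$, $(0,1)$ and $(1,1)$. This property survives every local reparameterization, because each such tuple is compatible with a diagonal tuple of each other factor, and a product is invertible exactly when both its terms are. The network $f^{b11}$ lacks the property. □

**Definition 2.** *A semifield is **closed** if the equation*
$$\sum_{k\in K}a_ks^k=1\tag{2}$$
*has a solution $s\in S$ for every finite non-empty set $K$ of positive integers and all $a_k\in S$.*

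Equation (2) has at most one solution, which we call its **root**. Indeed, for two solutions $s,s'$ put $\sigma=\sum_ka_k\sum_{i+j=k-1}s^i(s')^j$. Both $s\sigma$ and $s'\sigma$ equal $1$ plus the same mixed terms, so $s=s'$.

### 2.3 Orders of Magnitude and Bounded Elements

Let $S$ be a semifield. We write $a\le b$ if $b=a+c$ for some $c\in S_0$. Both operations are monotone and inversion reverses $\le$. Positive rationals are interpreted in $S$ as quotients of sums of ones. Distinct rationals may have the same interpretation.

We associate two simpler structures with $S$. Such constructions are familiar in semifield theory [18], and the interplay of real and max-sum images of a semiring is central to [8]. Let
$$O=\{a\in S_0\mid a\le k\text{ for some positive integer }k\}.$$
The units of this semiring form the set $O^\times$ of all $a$ with $1/k\le a\le k$ for some $k$.

Write $a\asymp b$ if $a/b\in O^\times$. This is a congruence on $S$, and $2\asymp1$. The quotient $\Gamma$ is therefore an idempotent semifield, that is, an abelian lattice-ordered group.

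Let $R$ be the ring of formal differences of elements of $O$, and let $[a]\in R$ be the image of $a\in O$. Thus $[a]=[b]$ means that $a+c=b+c$ for some $c\in O$. The ring $R$ is a $\mathbb Q$-algebra, possibly zero. It carries the subadditive and submultiplicative seminorm
$$\|r\|=\inf\{q\in\mathbb Q_{>0}\mid r=[a]-[b]\text{ for some }a,b\in O\text{ with }a+b\le q\}.$$
The following theorem lets us return from $R$ to $S$.

**Theorem 2.**

1) *If $a,b\in O^\times$ and $[a]=[b]$, then $a=b$.*
2) *If $\|r-1\|<q<1$ with $q$ rational, then $r=[a]$ for some $a$ with $1-q\le a\le1+q$. In particular, $r$ is invertible and $\|r^{-1}\|\le1/(1-q)$.*

*Proof.* 1) We have $a+k=b+k$ for some positive integer $k$. By induction, $ja+k=jb+k$ for every $j\ge1$, so $a+k/j=b+k/j$. For large $j$ we have $k/j\le a$ and $k/j\le b$. Hence $a+a=b+a$ and $a+b=b+b$. Thus $2a=2b$ and $a=b$.

2) Write $r-1=[b]-[c]$ and $b+c+e=q$ with $b,c,e\in O$. Take $a=(1-q)+2b+e$. Then $[a]=r$ and $a+2c+e=1+q$. □

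### 2.4 Results Used without Proof

**(F1) Transfer.** Consider an implication from finitely many equations to one equation, all between terms in $0,+,-,\max,\min$. If it holds in $\mathbb R$, it holds in every abelian lattice-ordered group, hence in $\Gamma$. This is because such a group embeds in a product of totally ordered groups [1], and all non-trivial divisible ordered abelian groups have the same first-order theory.

**(F2) Max-min representation** [14]. A continuous function on $\mathbb R^m$ with finitely many linear pieces is a maximum of minima of these pieces.

**(F3) Krivine–Kadison–Dubois theorem** [12, Section 5.4]. Let $P$ be a subsemiring of a commutative $\mathbb Q$-algebra $R$, containing the non-negative rationals and satisfying $R=\mathbb Z+P$. If $\varphi(r)>0$ for every ring homomorphism $\varphi\colon R\to\mathbb R$ that is non-negative on $P$, then $r\in P$. The hypothesis holds for our $R$ and $P=[O]$. We call such homomorphisms **real points**.

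**(F4) Local structure of étale maps** [17, Tag 00UE]. If a ring map $C\to D$ is étale at a prime $\mathfrak q$, then for some $g\notin\mathfrak q$ the $C$-algebra $D_g$ has the form $(C[y]/(h))_k$, with $\partial h/\partial y$ invertible in it. A square polynomial system defines an étale map wherever its Jacobian is invertible.

## 3 Balanced Networks

### 3.1 Definition

Let $T$ be a finite set. We call a subgroup $L\subseteq\mathbb Z^T$ **admissible** if it is orthogonal to some strictly positive integer vector. The case $L=0$ is trivial and we exclude it. Let $M$ be a $T\times n$ matrix whose columns form a basis of $L$, and let $m_t$ be its rows. For $z\in S^n$, let $z^M\in S^T$ have the components $\prod_jz_j^{m_{tj}}$.

**Definition 3.** *A **scaling** of $w\in S^T$ is a vector $wz^M$ with $z\in S^n$. The vector $w$ is **balanced** if*
$$\sum_t\ell_t^+w_t=\sum_t\ell_t^-w_t\qquad\text{for all }\ell\in L.\tag{3}$$

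For networks we take $T=X_E$. The group $L$ has one generator for each pair $A\ne B$ and each $x_{A\cap B}$. It equals $1$ on the tuples of $A$ extending $x_{A\cap B}$, equals $-1$ on those of $B$, and vanishes elsewhere.

The indicator vector of the tuples selected by a configuration $x_V$ is orthogonal to $L$. Summing over $x_V$ shows that $L$ is admissible. By Theorem 1, the scalings of a network are exactly its reparameterizations.

Marginal consistency says that (3) holds for the generators. Balance requires it for the whole group. Every $S$-linear combination of non-negative integer vectors orthogonal to $L$ satisfies (3). In particular, a network consisting of the marginals of one function of $x_V$ is balanced. Thus
$$\text{globally marginal consistent}\ \Longrightarrow\ \text{balanced}\ \Longrightarrow\ \text{marginal consistent}.$$

### 3.2 Balance in the Max-Sum Semiring

In $(\mathbb R,\max,+)$, the scalings of $\theta$ are the vectors $\omega=\theta+M\xi$, and (3) reads
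$$\max_{t:\,\ell_t>0}\omega_t=\max_{t:\,\ell_t<0}\omega_t\qquad(0\ne\ell\in L).\tag{4}$$
These are finitely many equations, since only the signs of $\ell$ matter. Let $\mathcal C$ be the family of supports of non-zero non-negative integer vectors orthogonal to $L$. The first two parts of the next theorem repeat the classical argument of [9], [11], [16].

**Theorem 3.** *In $(\mathbb R,\max,+)$ the following hold.*

1) *A vector $\omega$ is balanced if and only if*
$$\omega_t=\max_{C\in\mathcal C:\,t\in C}\ \min_{t'\in C}\omega_{t'}\qquad\text{for all }t\in T.\tag{5}$$
2) *For each $\theta$ there is exactly one $\xi=\Phi(\theta)$ such that $\theta+M\xi$ is balanced. It lexicographically minimizes the list of components of $\theta+M\xi$ sorted in decreasing order.*
3) *For some positive integer $N$, the components of $\Phi(N\theta)$ are terms in $\theta$ built from $0,+,-,\max,\min$.*

*Proof.* 1) Let $\omega$ be balanced and $C=\{t'\mid\omega_{t'}\ge\omega_t\}$. If $C\notin\mathcal C$, Stiemke's theorem of the alternative gives $\ell\in L$ that is non-negative and non-zero on $C$. This violates (4). Hence $C\in\mathcal C$, and (5) follows. Conversely, assume (5) and let $\ell_t>0$. A set $C$ attaining the maximum in (5) must contain some $t'$ with $\ell_{t'}<0$, and then $\omega_{t'}\ge\omega_t$. Applying this to $\pm\ell$ gives (4).

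2) By admissibility, the scalings with $\max\omega\le\max\theta$ form a compact set. So a lexicographic minimizer exists. It satisfies (4), since otherwise a small step along $\ell$ or $-\ell$ would improve it.

Suppose that $\omega$ and $\omega+M\xi$ are both balanced and $\xi\ne0$. Since $M$ is rational, some $\ell\in L$ has the same sign pattern as $M\xi$. Adding $M\xi$ strictly increases the left side of (4) and strictly decreases the right side, a contradiction.

3) By (4), the graph of $\Phi$ is a finite union of closed rational polyhedral cones. Their projections are closed cones covering $\mathbb R^T$, on each of which $\Phi$ is rational linear. So $\Phi$ is continuous. Apply (F2) and clear denominators. □

### 3.3 Balance as a System of $n$ Equations

The equations (3) can have very different orders of magnitude, and we cannot subtract them in $S$. Relative to a balanced vector, however, they reduce to a well-conditioned system over $R$. We use Jacobi's formula, which writes a weighted least-squares solution as a convex combination of basic solutions [3].

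**Theorem 4.** *Let $v\in S^T$ be balanced. There is an $R$-linear map $\Lambda\colon R^T\to R^n$ such that*

1) *$\Lambda Mu=u$ for all $u\in R^n$,*
2) *the seminorms of the entries of $\Lambda$ are bounded by a constant depending only on $M$,*
3) *for $r\in(O^\times)^T$, the vector $vr$ is balanced if and only if $\Lambda[r]=0$.*

*Proof.* Let $I$ range over the $n$-element subsets of $T$ for which the row submatrix $M_I$ is non-singular. Put $v^I=\prod_{t\in I}v_t$ and $\Delta=\sum_I(\det M_I)^2v^I$. Then $v^I/\Delta\le1$, and we define
$$\Lambda\rho=\sum_I[v^I/\Delta]\,(\det M_I)^2M_I^{-1}\rho_I.\tag{6}$$
Claims 1 and 2 are immediate.

For $0\ne\ell\in L$, let $D_\ell$ be the common value of the two sides of (3) at $v$, and put
$$\beta_\ell(\rho)=\sum_{t:\,\ell_t\ne0}\ell_t\,[v_t/D_\ell]\,\rho_t.$$
Both elements $\sum_t\ell_t^\pm v_tr_t/D_\ell$ lie in $O^\times$. By Theorem 2, $vr$ is balanced if and only if $\beta_\ell([r])=0$ for all $\ell$. It remains to show that the forms $\beta_\ell$ have the same common kernel as $\Lambda$.

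For an $(n-1)$-element set $J\subseteq T$, define $y_J\in\mathbb Z^n$ by letting $\langle m,y_J\rangle$ be the determinant of $M_J$ with the row $m$ appended. By Cramer's rule,
$$(\det M_I)^2M_I^{-1}\rho_I=\sum_{t\in I}y_{I\setminus\{t\}}\,\langle m_t,y_{I\setminus\{t\}}\rangle\,\rho_t.$$
Writing $\ell(J)=My_J$, we obtain
$$\Lambda\rho=\sum_{J:\,y_J\ne0}y_J\,[v^JD_{\ell(J)}/\Delta]\,\beta_{\ell(J)}(\rho).$$
The bracketed elements lie in $O$, because $\ell(J)_t\ne0$ implies that $M_{J\cup\{t\}}$ is non-singular. Thus $\Lambda\rho=0$ whenever all $\beta_\ell(\rho)$ vanish.

For the converse we use the identity
$$\sum_{t:\,\ell_t\ne0}\ \sum_I\ell_t\,v_tv^I(\det M_I)^2\big(\langle m_t,M_I^{-1}\rho_I\rangle-\rho_t\big)=0.\tag{7}$$
For positive real weights, Jacobi's formula (a consequence of Cauchy–Binet) says that (6) minimizes $\sum_tv_t(\langle m_t,u\rangle-\rho_t)^2$ over $u$, and (7) is the normal equation in direction $\ell$. So (7) is a polynomial identity with rational coefficients.

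It remains true in $R$ when each monomial $v_tv^I$ is replaced by $[v_tv^I/(D_\ell\Delta)]=[v_t/D_\ell][v^I/\Delta]$, since equal monomials receive equal values. This gives $\beta_\ell(\rho)=\beta_\ell(M\Lambda\rho)$, which proves the converse. □

## 4 Existence of Marginal Consistency

We need a version of Hensel's lemma in which smallness is measured by the seminorm.

**Definition 4.** *A semifield has **property** $H_n$ if for every $d$ there is $\varepsilon>0$ such that the following holds. If $P\in R[u_1,\dots,u_n]^n$ has degree at most $d$ and all its coefficients have seminorm at most $\varepsilon$, then $u=P(u)$ has a solution with all $\|u_j\|\le1$.*

**Theorem 5.** *For a semifield $S$, the following are equivalent.*

1) *Every network has a marginal consistent reparameterization.*
2) *Every star with domains of size at most two has a marginal consistent reparameterization.*
3) *$S$ is closed.*
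4) *Every element of $S$ is a $k$th power for every $k\ge1$, and $S$ has property $H_1$.*
5) *For every admissible $L\subseteq\mathbb Z^T$, every vector in $S^T$ has a balanced scaling.*

The implications $5\Rightarrow1\Rightarrow2$ are clear. We prove $5\Rightarrow3\Rightarrow4$ in Section 4.1, $4\Rightarrow5$ in Sections 4.2 and 4.3, and $2\Rightarrow4$ in Section 4.4.

Below, $\mathcal O(\varepsilon)$ denotes an element of $R$ whose seminorm is at most $\varepsilon$ times a constant that depends only on the degrees and dimensions involved and on $M$.

### 4.1 Equations in One Unknown

*Proof of $5\Rightarrow3$.* Given (2), take $T=\{0\}\cup K$ and let $L$ be generated by $(2k-1)_{k\in T}$. This vector has components of both signs, so $L$ is admissible. Put $w_0=1$ and $w_k=a_k/(2k-1)$ for $k\in K$. A balanced scaling satisfies $\sum_{k\in K}a_kz^{2k-1}=z^{-1}$, so $s=z^2$ solves (2). □

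*Proof of $3\Rightarrow4$.* The case $K=\{k\}$ gives $k$th roots. To prove $H_1$, let $P(y)=\sum_{k=0}^dc_ky^k$ with $d\ge1$ and $\|c_k\|\le\varepsilon$. Substitute $y=(1-s)/e(s)$, where $e(s)=1+s/(d+1)$. Multiplying $y-P(y)$ by $e(s)^{d+1}$ gives the polynomial
$$Q(s)=(1-s)e(s)^d-\sum_{k=0}^dc_k(1-s)^ke(s)^{d+1-k}.$$
The coefficients of $e(s)^d$ are positive and strictly decreasing. Therefore $(1-s)e(s)^d=1-\sum_{k=1}^{d+1}\pi_ks^k$ with positive rationals $\pi_k$, where $\pi_1=1/(d+1)$.

For small $\varepsilon$, Theorem 2 gives $Q(s)=[a_0]-\sum_{k=1}^{d+1}[a_k]s^k$ with all $a_k\in O^\times$, $a_0\le3/2$ and $a_1\ge\pi_1/2$. Since $S$ is closed, some $s\in S$ satisfies $\sum_{k\ge1}a_ks^k=a_0$. From $a_1s\le a_0$ we get $s\le3(d+1)$. Hence $s\in O$, $e(s)\in O^\times$ and $Q([s])=0$.

Thus $y=(1-[s])/[e(s)]$ satisfies $y=P(y)$ and $\|y\|\le3d+4$. For small $\varepsilon$ it follows that $\|y\|=\|P(y)\|\le1$. □

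### 4.2 From One Unknown to Many

**Remark 1.** Property $H_n$ has the following consequence. Given a degree bound, a bound on the coefficients and $\delta>0$, there is $\varepsilon>0$ with this property: if $F\in R[u]^n$ obeys the bounds, and its constant and linear coefficients are within $\varepsilon$ of those of the identity map, then $F$ has a zero with all $\|u_j\|\le\delta$. To see this, take a small rational $\eta\le\delta$ and $\varepsilon=\eta^2$, and apply $H_n$ to $P(u)=u-F(\eta u)/\eta$.

The next argument is borrowed from the theory of Henselian rings.

**Theorem 6.** *Property $H_1$ implies $H_n$ for every $n$.*

*Proof.* Let $P_c$ be the generic system of degree $d$, whose coefficients $c$ are indeterminates. Put $C=\mathbb Q[c]$ and $D=C[u]/(u-P_c(u))$. At the rational point $c=0$, $u=0$, the Jacobian with respect to $u$ is the identity. By (F4), a localization $D_g$ around this point has the form $(C[y]/(h))_k$.

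After translating $y$ by a rational number and rescaling $h$ and $k$, the point is $c=0$, $y=0$, and
$$h(0,0)=0,\qquad \frac{\partial h}{\partial y}(0,0)=1,\qquad k(0,0)=1.$$
In this ring we have $u_j=p_j(c,y)/k(c,y)^e$ for some integer $e\ge0$ and rational polynomials $p_j$ with $p_j(0,0)=0$.

Now give the coefficients $c$ sufficiently small values in $R$. By Remark 1 for $n=1$, the equation $h(c,y)=0$ has a solution $y\in R$ of prescribed smallness. Then $k(c,y)$ is close to $1$, so it is invertible by Theorem 2. Evaluation therefore defines a homomorphism $D_g\to R$. The images of the $u_j$ solve the system, and they are small because $p_j(0,0)=0$. □

### 4.3 Constructing a Balanced Scaling

*Proof of $4\Rightarrow5$.* Let $w\in S^T$. We first balance its orders of magnitude. We then remove the remaining bounded error in finitely many small steps.

*Step 1: Some scaling of $w$ has the form $vr$, with $v$ balanced and $r\in(O^\times)^T$.*

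By Theorem 3, the statement that $N\theta+M\Phi(N\theta)$ satisfies (5) is a set of identities between terms. By (F1), they hold in $\Gamma$. Apply them to the class of a componentwise $N$th root of $w$. This gives a scaling $w'$ of $w$ whose class in $\Gamma^T$ satisfies (5).

For each $C\in\mathcal C$, choose a non-negative integer vector $c^C\perp L$ with support $C$, and put
$$v=\sum_{C\in\mathcal C}\Big(\sum_{t\in C}1/w'_t\Big)^{-1}c^C.$$
This vector lies in $S^T$ because $T\in\mathcal C$, and it is balanced by Section 3.1. The class of $v_t$ in $\Gamma$ is the right side of (5). Hence $v_t\asymp w'_t$, and we take $r=w'/v$.

*Step 2: There is $\varepsilon>0$, depending only on $S$ and $M$, such that $vr$ has a balanced scaling whenever $v$ is balanced, $r\in(O^\times)^T$ and all $\|[r_t]-1\|\le\varepsilon$.*

Let $\Lambda$ be the map of Theorem 4 for $v$. Choose an integer $e\ge0$ with all $m_{tj}+e\ge0$, and consider the polynomial map
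$$F(u)=\Lambda\Big([r_t]\prod_j(1+u_j)^{m_{tj}+e}\Big)_{t\in T}.$$
Its degree and coefficients are bounded in terms of $M$. Since $v$ is balanced, $\Lambda\mathbf1=0$. For $r=\mathbf1$ the constant term of $F$ therefore vanishes, and its linear part is $\Lambda(Mu+e(\sum_ju_j)\mathbf1)=u$. For general $r$ the coefficients change by $\mathcal O(\varepsilon)$.

By Theorem 6 and Remark 1, for small $\varepsilon$ the map $F$ has a zero with all $\|u_j\|\le1/2$. By Theorem 2, $1+u_j=[z_j]$ with $z_j\in O^\times$. Dividing by $\prod_j[z_j]^e$ gives $\Lambda[rz^M]=0$. So $vrz^M$ is balanced.

*Step 3: Continuation.*

Take $v,r$ from Step 1 and an integer $k$ with $1/k\le r_t\le k$ for all $t$. For a large integer $p$, define
$$r^{(i)}=\frac{(p-i)\mathbf1+ir}{p}\qquad(i=0,\dots,p).$$
All components of these vectors lie between $1/k$ and $k$. Hence
$$\big\|[r^{(i+1)}_t/r^{(i)}_t]-1\big\|\le k(k+1)/p\le\varepsilon.$$
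The vector $vr^{(0)}=v$ is balanced. If $v'$ is a balanced scaling of $vr^{(i)}$, then $v'r^{(i+1)}/r^{(i)}$ is a scaling of $vr^{(i+1)}$, and it has a balanced scaling by Step 2. By induction, $vr^{(p)}=w'$ has a balanced scaling. □

### 4.4 Stars Suffice

*Proof of $2\Rightarrow4$.* Take a star with singleton domains, $f_V=a$ and unary factors equal to $1$. In a marginal consistent reparameterization, all $d+1$ values are equal. So $a$ is a $(d+1)$th power for every $d\ge2$, and hence a $k$th power for every $k$.

To prove $H_1$, let $d\ge2$ and $h(y)=y-P(y)$, where $P$ has degree at most $d$ and coefficients of seminorm at most $\varepsilon$. We encode $h$ in a star with $d$ two-state variables.

*Step 1: The network.*

We seek $\gamma\in R$ and $b(y)=\sum_{k=0}^db_ky^k\in R[y]$ satisfying
$$(1-y^2)\,b'(y)+2d\,y\,b(y)=2d\,(1+\gamma y)\,h(y).\tag{8}$$
Comparing coefficients gives $d+2$ linear equations in the $d+2$ unknowns $b_0,\dots,b_d,\gamma$. For $P=0$ they have the solution $b=1$, $\gamma=0$.

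For $P=0$ the matrix of this system is rational and non-singular. Indeed, the homogeneous system is $(1-y^2)b'+2dyb=2d\gamma y^2$. If $b\ne0$ has degree $k$, the left side has leading term $(2d-k)b_ky^{k+1}$, so $k\le1$. The constant and linear terms then give $b_1=b_0=0$. Hence $b=0$ and $\gamma=0$.

For small $\varepsilon$, Cramer's rule and Theorem 2 therefore give a solution of (8) in which $b_0-1,b_1,\dots,b_d,\gamma$ are all $\mathcal O(\varepsilon)$. Define the symmetric multi-affine polynomial
$$G(y_1,\dots,y_d)=\sum_{I\subseteq V}b_{|I|}\binom d{|I|}^{-1}\prod_{i\in I}y_i.$$
Let all domains be $\{-1,1\}$. For every configuration $x$ we have $G(x)=1+\mathcal O(\varepsilon)$. So there is $f_V(x)\in O^\times$ with $[f_V(x)]=G(x)$. Let the unary factors equal $1$.

*Step 2: A consistent reparameterization is bounded.*

Take a marginal consistent reparameterization. All its factors have the same total $\tau$. Dividing them by $\tau$ gives a function $p(x)$ of total $1$ and its unary marginals $p_i(x_i)$, which satisfy
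$$p(x)\prod_ip_i(x_i)=\kappa f_V(x),\qquad\kappa=\tau^{-d-1}.\tag{9}$$
Every factor on the left is at most $1$, so $\kappa\in O$. Since $p_i(x_i)\ge p(x)$, we also have
$$\kappa\sum_xf_V(x)\ \ge\ \sum_xp(x)^{d+1}\ \asymp\ \Big(\sum_xp(x)\Big)^{d+1}=1,$$
where $\asymp$ holds by (F1). Thus $\kappa\in O^\times$. By (9), all $p(x)$ and $p_i(x_i)$ lie in $O^\times$ too.

*Step 3: Reading off a root.*

Put $y_i=[p_i(-1)]-[p_i(1)]$. Then $\|y_i\|\le1$ and $[p_i(x_i)]=(1-x_iy_i)/2$. By (9),
$$[p(x)]=\lambda\,G(x)\prod_i\frac{1+x_iy_i}2,$$
where $\lambda=[\kappa]\prod_i4/(1-y_i^2)$ is invertible. Because $p_i$ is a marginal of $p$, we have $\sum_x(x_i+y_i)[p(x)]=0$.

Summing a multi-affine polynomial against the weights $\prod_i(1+x_iy_i)/2$ evaluates it at $(y_1,\dots,y_d)$. Using $x_i^2=1$, we conclude that this point satisfies
$$2y_iG+(1-y_i^2)\,\partial_iG=0\qquad(i\in V).\tag{10}$$

The difference of the left sides for $i$ and $j$ is antisymmetric in $y_i,y_j$. It therefore equals $y_i-y_j$ times a polynomial that depends linearly on $b_0,\dots,b_d$ and equals $2$ when $b=1$. At our point this polynomial has the value $2+\mathcal O(\varepsilon)$, which is invertible. So all $y_i$ equal one element $y$.

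On the diagonal, $G=b(y)$ and $\partial_iG=b'(y)/d$. Now (8) and (10) give $(1+\gamma y)h(y)=0$. The first factor is invertible, so $y=P(y)$ with $\|y\|\le1$. □

This completes the proof of Theorem 5.

**Remark 2.** The same criterion governs networks over $S_0$, which may contain hard constraints. It is necessary because a network without zeros has only reparameterizations without zeros. For sufficiency, let $T$ consist of the tuples selected by some configuration of non-zero value, and set all other tuples to zero. If $T$ is empty we are done. Otherwise, summing the indicator vectors of these configurations shows that the restriction of $L$ to $T$ is admissible. A balanced scaling on $T$ is then a marginal consistent reparameterization.

## 5 Uniqueness and the Upper Bound

### 5.1 When Is the State Unique?

**Theorem 7.** *In any semifield, a vector has at most one balanced scaling.*

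*Proof.* Let $v$ and $vz^M$ be balanced. By Theorem 3 and (F1), all $z_j$ lie in $O^\times$. Put $u_j=[z_j]-1$.

Let $\varphi$ be a real point and $\xi_j=\log\varphi([z_j])$. Suppose that $\xi\ne0$, and choose $\ell\in L$ with the sign pattern of $M\xi$. Write (3) for $vz^M$, divide by $D_\ell=\sum_t\ell_t^\pm v_t$ and apply $\varphi$. The left side becomes a convex combination of numbers greater than $1$, and the right side a convex combination of numbers less than $1$. This is impossible, so $\varphi(u_j)=0$.

By (F3), for every rational $\varepsilon>0$ there are $a,b\in O$ with $\varepsilon+u_j=[a]$ and $\varepsilon-u_j=[b]$. Theorem 2 gives $a+b+\varepsilon=3\varepsilon$. Since $2u_j=[a]-[b]$, we obtain $\|u_j\|=0$.

Let $\mathfrak a$ be the ideal generated by the $u_j$. All its elements have seminorm zero. Modulo $\mathfrak a^2$ we have $[z^M]\equiv\mathbf1+Mu$. Theorem 4 gives $\Lambda\mathbf1=\Lambda[z^M]=0$, so every $u_j$ lies in $\mathfrak a^2$. Thus $u=Wu$ for a matrix $W$ with entries in $\mathfrak a$. By Theorem 2, $\det(\mathrm{Id}-W)$ is invertible, so $u=0$, and then $z_j=1$ for all $j$. □

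We denote the balanced reparameterization of a network $f$, when it exists, by $f^*$. Semifield homomorphisms preserve scalings and balance. Hence they commute with the map $f\mapsto f^*$.

**Theorem 8.** *Every network over a semifield $S$ has at most one marginal consistent reparameterization if and only if $(S,+)$ is cancellative.*

*Proof.* If addition is cancellative, $(S,+)$ embeds in an abelian group. There (3) reads $\sum_t\ell_tw_t=0$, which is additive in $\ell$. So marginal consistency implies balance, and Theorem 7 applies.

Conversely, let $a+c=b+c$ with $a\ne b$. In the networks $f^{abc}$ and $f^{bac}$ of Example 1, every unary marginal of every factor is constant with value $a+c$. So they are distinct marginal consistent reparameterizations of each other. □

Say that marginal consistency is a **normal form** over a semiring if every network has exactly one marginal consistent reparameterization, and finitely many local reparameterizations lead to it.

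**Theorem 9.** *Marginal consistency is a normal form over a commutative semiring with identity if and only if the semiring is a closed semifield with cancellative addition.*

*Proof.* Local reparameterizations are reversible. If there is a normal form, any two reparameterizations of a network are connected through it, so the semiring is a semifield by Theorem 1. The rest follows from Theorems 1, 5 and 8. □

### 5.2 The Balanced Network Gives the Best Bound

A marginal consistent network need not minimize the upper bound [20]. A balanced one does, in the sense of the next theorem. The proof compares large powers, in the spirit of [8].

**Theorem 10.** *Let $f^*$ be a balanced network over a semifield and $f$ any reparameterization of it. Then $U(f^*)\le q\,U(f)$ for every rational $q>1$.*

*Proof.* Write $f=f^*z^M$, and let $p$ be $f^*$ divided by the common total of its factors. Then
$$s:=U(f)/U(f^*)=U(pz^M).$$
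Expand $s^N$ formally in $p$ and $z$, and let $Q_N(p)$ be the sum of the terms in which all exponents of $z$ vanish. Then $s^N\ge Q_N(p)$. The polynomial $Q_N$ has non-negative integer coefficients, and $Q_{jN}\ge Q_N^j$ on non-negative real vectors.

Let $\mathcal P$ be the polytope of non-negative real vectors that are orthogonal to $L$ and sum to $1$ on each factor. Given $\mu\in\mathcal P$, choose a rational $\nu\in\mathcal P$ with the same support and with $\delta:=\sum_t\nu_t\log(\nu_t/\mu_t)<\log q$. If $N\nu$ is integral, the usual entropy bound for multinomial coefficients, applied to the term with exponent vector $N\nu$, gives
$$Q_N(\mu)\ge(N+1)^{-|T|}e^{-N\delta}.$$
Hence $Q_N(\mu)>q^{-N}$ for some $N$. This inequality persists near $\mu$ and for all multiples of $N$. By compactness, one $N$ works on all of $\mathcal P$. We may also assume that the vertices of $N\mathcal P$ are integral.

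Every real point maps $[p]$ into $\mathcal P$. So (F3) gives $[Q_N(p)]=[q^{-N}+a]$ for some $a\in O$.

To cancel, we need $Q_N(p)\in O^\times$. Consider a balanced max-sum network in which every factor has maximum $0$. By (5), its set of zeros contains a member of $\mathcal C$, and hence the support of a vertex of $\mathcal P$. So the max-sum value of $Q_N$ on it is $0$. By (F1), $Q_N(p)\asymp1$.

Theorem 2 now gives $Q_N(p)=q^{-N}+a$, whence $(qs)^N\ge1$. For $\sigma=\sum_{i=0}^{N-1}(qs)^i$ this implies $qs\sigma\ge\sigma$, that is, $qs\ge1$. □

### 5.3 One Formula for All Closed Semifields

**Theorem 11.** *Fix a hypergraph and the domains. There are finite expressions in the values of $f$ and the constant $1$, using only addition, multiplication, division and roots of equations (2), that evaluate to $f^*$ for every network $f$ over every closed semifield.*

*Proof.* Regard the root of (2), for each $K$, as an operation on the coefficients. Closed semifields are then defined by identities, so there is a free closed semifield with one generator for each tuple. By Theorem 5, the network of generators has a balanced reparameterization. Its values are the required expressions. Every network over a closed semifield is a homomorphic image of the network of generators, and homomorphisms commute with $f\mapsto f^*$. □

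The formula involves no subtraction, comparison or limit. We make no claim about its size.

## 6 Instances of the Results

### 6.1 Semirings of Sum-Product Type

**Theorem 12.** *Let $F$ be an ordered field. Every network over $(F_{>0},+,\times)$ has a marginal consistent reparameterization if and only if $F$ is real closed.*

*Proof.* If $F$ is real closed, (2) is solvable by the intermediate value theorem for polynomials, and Theorem 5 applies.

Conversely, assume condition 4 of Theorem 5. Here $R$ is the valuation ring of elements bounded by integers, and $\Gamma$ is its value group. The residue field is a subfield of $\mathbb R$, and $\|r\|$ is the absolute value of the residue of $r$. The group $\Gamma$ is divisible because radicals exist.

Let $h\in R[y]$, and let $\alpha\in\mathbb R$ be a simple root of its residue polynomial. Apply Remark 1 to $h(q+u)/h'(q)$ for a rational $q$ close to $\alpha$. We obtain a root of $h$ in $R$ whose residue is as close to $\alpha$ as we please, and therefore equals $\alpha$.

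It follows that $R$ is Henselian. It also follows that the residue field is algebraically closed in $\mathbb R$, hence real closed. A Henselian valued field with divisible value group and real closed residue field is real closed [7, Section 4.3]. □

For the real sum-product semiring, [21, Section 5.4.1] notes that no finite method for computing the fixed point was known, even for acyclic networks. Theorem 11 supplies one if roots of (2) are allowed as operations.

Radicals together with roots of polynomials of degree at most $d$ do not suffice for any fixed $d$. The real numbers obtainable from $\mathbb Q$ by arithmetic and these operations form a field. By Galois theory, it contains no root of a rational polynomial of odd degree $k>\max\{d,4\}$ with Galois group $S_k$, so it is not real closed. By Theorems 5 and 12, some star with values in this field has its fixed point outside the field.

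### 6.2 Semirings of Max-Sum Type

If addition is idempotent, then $R=0$ and $H_1$ holds trivially. So all networks have marginal consistent reparameterizations exactly when the group $(S,\times)$ is divisible. This includes the lexicographic semirings of [21] and also partially ordered ones. Since $q=1$ in such a semifield, Theorem 10 says that $f^*$ attains the least upper bound among all reparameterizations. In $(\mathbb R,\max,+)$, it solves the linear programming relaxation.

**Example 2.** In $(\mathbb R,\max,+)$, every network $f^{abc}$ with $a,b\le c$ is marginal consistent. By (5), its balanced reparameterization is obtained by replacing both $a$ and $b$ with $(a+b)/2$.

Let $f^{(\beta)}$ be the fixed point of a real network $f$ when maximum is replaced by $\beta^{-1}\log(e^{\beta a}+e^{\beta b})$. Each operation in the formula of Theorem 11 differs from its max-sum version by at most a constant times $1/\beta$, and the max-sum versions are Lipschitz. Hence
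$$\|f^{(\beta)}-f^*\|_\infty\le C/\beta,$$
where $C$ depends on the hypergraph and the domains but not on $f$. Convergence of such trajectories to a lexicographic optimum is known from exponential penalty methods [6].

### 6.3 Expectation Semiring

This semifield consists of the dual numbers $a+b\epsilon$ with $a>0$ and $\epsilon^2=0$. To solve (2), solve its real part and then one linear equation with a positive coefficient. Addition is cancellative, so marginal consistency is a normal form. Thus the fixed point observed experimentally in [21, Section 5.5] always exists and is unique.

### 6.4 Counting the Optima

On $\mathbb R\times\mathbb R_{>0}$, define $(a,m)\times(b,n)=(a+b,mn)$. Let the sum be the pair with the larger first component, or $(a,m+n)$ if $a=b$. With all multiplicities equal to one, the partition function returns the optimal value and the number of optimal configurations.

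Addition is neither idempotent nor cancellative. The semifield is closed: solve the first component of (2) in the max-sum semiring, and then a real equation formed by the terms attaining the maximum. So marginal consistent reparameterizations always exist, although they need not be unique, and $f^*$ selects one of them.

## 7 Summary

We have studied marginal consistency as a system of equations, separately from the algorithm that enforces it. Over a semifield, it is solvable for all networks exactly when the equations (2) in one unknown are solvable. The solution is always unique exactly when addition is cancellative. Together these conditions characterize the commutative semirings with identity in which marginal consistency is a normal form.

Without cancellation, the consistency equations no longer imply their integer combinations. Imposing these combinations restores uniqueness and makes the upper bound optimal in the sense of Theorem 10. The resulting balanced network is given by the same formula in every closed semifield.

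Our existence criterion covers semifields with or without an adjoined zero. It does not cover arbitrary commutative semirings, and we make no claim about convergence of the iterative algorithm.

## References

[1] M. Anderson and T. Feil, *Lattice-Ordered Groups*. Reidel, 1988.

[2] A. Atserias and P. G. Kolaitis, "Consistency of relations over monoids," arXiv:2312.02023, 2023.

[3] A. Ben-Tal and M. Teboulle, "A geometric property of the least squares solution of linear equations," *Linear Algebra Appl.*, vol. 139, pp. 165–170, 1990.

[4] M. W. Birch, "Maximum likelihood in three-way contingency tables," *J. Roy. Statist. Soc. B*, vol. 25, pp. 220–233, 1963.

[5] E. Boniface, K. Devriendt, and S. Hoşten, "Tropical toric maximum likelihood estimation," arXiv:2404.10567, 2024.

[6] R. Cominetti and J. San Martín, "Asymptotic analysis of the exponential penalty trajectory in linear programming," *Math. Program.*, vol. 67, pp. 169–187, 1994.

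[7] A. J. Engler and A. Prestel, *Valued Fields*. Springer, 2005.

[8] T. Fritz, "Abstract Vergleichsstellensätze for preordered semifields and semirings I," arXiv:2003.13835, 2020.

[9] M. Hartmann and M. H. Schneider, "Max-balanced flows in oriented matroids," *Discrete Math.*, vol. 137, pp. 223–240, 1995.

[10] M. Idel, "A review of matrix scaling and Sinkhorn's normal form for matrices and positive maps," arXiv:1609.06349, 2016.

[11] E. Kohlberg, "On the nucleolus of a characteristic function game," *SIAM J. Appl. Math.*, vol. 20, pp. 62–66, 1971.

[12] M. Marshall, *Positive Polynomials and Sums of Squares*. Amer. Math. Soc., 2008.

[13] M. B. Nathanson, "Matrix scaling, explicit Sinkhorn limits, and arithmetic," arXiv:1902.04544, 2019.

[14] S. Ovchinnikov, "Max-min representation of piecewise linear functions," *Beiträge Algebra Geom.*, vol. 43, pp. 297–302, 2002.

[15] E. Rowland and J. Wu, "The entries of the Sinkhorn limit of an $m\times n$ matrix," arXiv:2409.02789, 2024.

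[16] H. Schneider and M. H. Schneider, "Max-balancing weighted directed graphs and matrix scaling," *Math. Oper. Res.*, vol. 16, pp. 208–222, 1991.

[17] The Stacks Project Authors, *The Stacks Project*, stacks.math.columbia.edu.

[18] E. M. Vechtomov and A. V. Cheraneva, "Semifields and their properties," *Fundam. Prikl. Mat.*, vol. 14, no. 5, pp. 3–54, 2008.

[19] V. Voráček and T. Werner, "Convergence of some convex message passing algorithms to a fixed point," in *Proc. Int. Conf. Mach. Learn.*, 2024.

[20] T. Werner, "A linear programming approach to max-sum problem: A review," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 29, no. 7, pp. 1165–1179, 2007.

[21] T. Werner, "Marginal consistency: Upper-bounding partition functions over commutative semirings," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 37, no. 7, pp. 1455–1468, 2015.

[22] T. Werner and A. Shekhovtsov, "Unified framework for semiring-based arc consistency and relaxation labeling," in *Proc. 12th Comput. Vis. Winter Workshop*, 2007, pp. 27–34.
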